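# The Time–Approximation Trade-off for Correlation Clustering with Arbitrarily Many Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer Correlation Clustering seeks one clustering of $n$ elements that fits $L$ weighted inputs, called layers, at once. The published $O(L\log n)$ guarantee becomes uninformative when $L$ is large. We let $L$ be arbitrary, assuming that the weights have polynomially many bits and that the layers are accessed through a linear optimization oracle. In this model we determine the best approximation ratio as a function of the running time, up to polylogarithmic factors.

For every integer $1\le k\le n/\log^2 n$, we give a deterministic $O(\sqrt{n/k}\,\log^2 n)$-approximation algorithm that runs in time $n^{O(k)}$. Every randomized algorithm making $n^{O(k)}$ oracle calls has ratio $\Omega(\sqrt{n/(k\log n)})$. Thus the time needed for an $r$-approximation is exponential in $n/r^2$, up to polylogarithmic factors in the exponent. The algorithm also handles ordered clusterings, and therefore robust and submodular-cost versions of directed $s$–$t$ cut, multicut, and feedback arc set.

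## 1 INTRODUCTION

Grouping objects from pairwise judgments is a basic problem of unsupervised learning. In *Correlation Clustering* (Bansal et al., 2004), each pair from a set $V$ of $n$ elements carries a '$+$' weight in favor of joining it and a '$-$' weight in favor of separating it. A clustering pays for the weights it overrules, and the total is called its *disagreements*. For general weights, the best known polynomial-time approximation ratio is $O(\log n)$ (Charikar et al., 2005; Demaine et al., 2006).

Miyauchi et al. (2026) introduced *Multilayer Correlation Clustering*, in which $L$ such inputs share the set $V$. The objective is the $\ell_p$-norm of the $L$ disagreements, with the worst layer ($p=\infty$) as the central case. They gave an $O(L\log n)$-approximation. They asked how far the factor $L$ can be reduced, and how much harder many layers are than one.

These questions are sharpest when the layers are too many to list. If the weights are only known to lie in a polytope, every vertex of the polytope is a layer. A monotone submodular cost on the misclassified pairs is a maximum over exponentially many layers. In both cases a worst layer for a given solution is easy to find, but a guarantee proportional to $L$ is of no use.

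### 1.1 Our Contribution

We allow any number of layers and assume only an oracle that approximately maximizes a nonnegative linear function over them. Weights have polynomially many bits.

Our main result is a deterministic algorithm with ratio $O(\sqrt{n/k}\,\log^2 n)$ and running time $n^{O(k)}$, for every integer $1\le k\le n/\log^2 n$ (Theorem 1). We pair it with an unconditional lower bound on the number of oracle calls (Theorem 2), obtained by changing the parameters of a construction of Jegelka and Bilmes (2014). The two bounds differ by $O(\log^{5/2}n)$ throughout the range. In particular, for every fixed $0<\gamma<1$, the best ratio attainable in time $2^{n^\gamma}$ is
$$n^{(1-\gamma)/2}$$
up to polylogarithmic factors. In this model, many layers are therefore far harder than one. An $O(\log n)$ ratio takes polynomial time for one layer, and $2^{\Omega(n/\log^2n)}$ oracle calls in general.

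The algorithm applies to the problem of Miyauchi et al. for all $L$ and $p$. It also applies when the clusters must be ranked, which covers several directed cut problems (Corollary 1). For $k=1$ it runs in polynomial time with ratio $O(\sqrt n\log n)$. The lower bound uses exponentially many layers, and we do not claim optimality when the layers are listed explicitly.

The exponent $n/r^2$ arises as follows, ignoring logarithms. Given a fractional solution, we can afford to give up every pair of length more than $1/r$. It then suffices to cut through bands of width about $1/r$, which contain about $n/r$ elements. On average, a solution cuts a $1/r$ fraction of a spanning forest of these bands, that is, about $n/r^2$ edges. This suggests enumerating the cut edges.

The difficulty is that the average can be misleading. The fractional solution may be a mixture of clusterings that usually avoid the bands, but with probability $1/r$ cut almost the whole forest. Enumeration would then need time exponential in $n/r$. We exploit the fact that such clusterings are rare, so conditioning on them *stretches* the distances for which they are responsible. This yields a second fractional solution in which we can discard half of the remaining elements and double the length scale. The costs of successive rounds form a geometric series. Whenever the second solution does not exist, we obtain a valid inequality that cuts off the first.

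The main text gives the algorithm and the ideas of its analysis. Complete proofs are in the appendices.

## 2 RELATED WORK

**Multilayer and local objectives.** Adriaens (2026) gave a short alternative proof of the $O(L\log n)$ ratio. Charikar et al. (2017) obtained an $O(\sqrt n)$-approximation for minimizing the largest disagreement at an element, which is the special case of $n$ star-shaped layers. Kalhan et al. (2019) treated its $\ell_p$ versions. For explicitly listed layers, Kasperski and Zieliński (2009) proved $\log^{1-\varepsilon}L$ hardness already for $s$–$t$ cut, unless NP has quasi-polynomial-time algorithms.

**Robust and submodular costs.** Elbassioni (2019) gave reductions for convex uncertainty sets. For general sets, his guarantee holds only in expectation for each fixed layer. Iyer (2020) studied the maximum of several submodular costs, with ratios that grow with their number.

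The closest work is that of Jegelka and Bilmes (2014) on *cooperative cut*, which is $s$–$t$ cut with a monotone submodular edge cost. Following Svitkina and Fleischer (2011), they proved a lower bound of order $\sqrt{n/\log n}$ for polynomial time. Their worst-case upper bounds are linear in $n$ on dense graphs. For the special case of *label cut*, Tang and Zhang (2012) obtained $O(n^{2/3})$. We know of no published algorithm for these problems that attains the trade-off proved here.

**Trade-offs and techniques.** Bansal et al. (2019) study time–approximation trade-offs for classical problems such as independent set. A square-root scaling like ours occurs when convex bodies are approximated by polytopes (Barvinok, 2014), although we do not use that result.

Several of our ingredients are standard:

- Discarding long edges and then choosing a thin level is used by Tang and Zhang (2012) and Charikar et al. (2017).
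- Lemma 1 adapts directed region growing (Klein et al., 1997; Leighton and Rao, 1999).
- Lemma 2 uses the fact that a heavy graph has a highly connected subgraph (see Benczúr and Karger, 1996).
- Rounding inside the ellipsoid method follows Carr et al. (2000), and our inequality (4) is a disjunctive cut in the sense of Balas (1979).

The main new ingredient is the recursion in Lemma 3.

## 3 PROBLEM FORMULATION

Let $E$ and $A$ be the sets of unordered and ordered pairs of distinct elements of $V$. Logarithms are to base 2. A *layer* is a pair $w=(w^+,w^-)$ of nonnegative rational vectors indexed by $E$. For a clustering $\mathcal C$, let $\mathsf{Disagree}_w(\mathcal C)$ be the $w^+$-weight of the pairs it separates plus the $w^-$-weight of the pairs it joins.

An instance is a nonempty family $\mathcal W$ of layers. It is given by an *oracle* that receives a nonnegative rational vector $z$, with one coordinate per weight, and returns a layer $w\in\mathcal W$ with
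$$w\cdot z\ \ge\ \tfrac12\max_{w'\in\mathcal W}w'\cdot z .$$
Running times count oracle calls but not the work inside the oracle. Every weight has encoding length at most a known number $\sigma$, which we assume is polynomial in $n$. Without that assumption, the running time $n^{O(k)}$ below becomes $(n+\sigma)^{O(k)}$.

**Problem 1 (Correlation Clustering with arbitrarily many layers).** Given $V$ and an oracle for $\mathcal W$, find a clustering $\mathcal C$ minimizing $\max_{w\in\mathcal W}\mathsf{Disagree}_w(\mathcal C)$.

We solve a more general problem. An *ordered clustering* is a map $\pi\colon V\to\{1,\dots,n\}$, whose clusters are the nonempty preimages. A *directed layer* is a pair $w=(w^<,w^=)$ of nonnegative rational vectors indexed by $A$ and $E$, respectively. Define
$$\mathsf{Disagree}_w(\pi)=\sum_{(u,v):\ \pi(u)<\pi(v)}w^<_{uv}\ +\sum_{\{u,v\}:\ \pi(u)=\pi(v)}w^=_{uv}.$$

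**Problem 2 (Ordered clustering with arbitrarily many layers).** Given $V$ and an oracle for a family $\mathcal W$ of directed layers, find $\pi$ minimizing $\max_{w\in\mathcal W}\mathsf{Disagree}_w(\pi)$.

Problem 1 is the case $w^<_{uv}=w^<_{vu}=w^+_{uv}$ and $w^==w^-$. We write $\mathrm{OPT}$ for the optimal value.

## 4 ALGORITHM FOR PROBLEM 2

Throughout this section, $n\ge2$ and $k$ is an integer with $1\le k\le n/\log^2n$.

### 4.1 The Proposed Algorithm

**The relaxation.** Put $x^\pi_{uv}=1$ if $\pi(u)<\pi(v)$, and $x^\pi_{uv}=0$ otherwise. Each $x^\pi$ lies in the polytope $X\subseteq\mathbb R^A$ defined by
$$x\ge0,\qquad x_{uv}+x_{vu}\le1,\qquad x_{uv}\le x_{uc}+x_{cv}\quad\text{for all distinct }u,v,c .$$
We use the convention $x_{vv}=0$. Disagreements extend to $x\in X$ by
$$\mathsf{Disagree}_w(x)=w^<\cdot x+\sum_{\{u,v\}\in E}w^=_{uv}(1-x_{uv}-x_{vu}).$$

For $z\in\mathbb R^A_{\ge0}$, let $\|z\|=\max_{w\in\mathcal W}w^<\cdot z$. We identify a set $F\subseteq A$ with its indicator vector. The function $\|\cdot\|$ is monotone, subadditive, and positively homogeneous.

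Fix a guess $B\ge0$ for the optimal value. To *test* $z$, we call the oracle on $z$, with zeros in the coordinates of $w^=$. The vector *passes* if the returned layer has $w^<\cdot z\le B$. Thus $z$ passes whenever $\|z\|\le B$, and passing implies $\|z\|\le2B$.

Call $\pi$ *cheap* if $\|x^\pi\|\le B$. A linear inequality is *valid* if it holds at $x^\pi$ for every cheap $\pi$. A constant map is cheap, so every valid inequality holds at $0$.

We use the ellipsoid method in the following standard form.

**Fact 1** (Grötschel et al., 1988, Chapter 6). *Suppose that a procedure, given any point of $\mathbb Q^N$, either stops the computation or answers with a linear inequality of encoding length at most $\varphi$ that the point violates. Then the ellipsoid method, using time and a number of calls polynomial in $N$ and $\varphi$, either is stopped or ends with a list of answers that has no common solution.*

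**Charts.** A *chart* $D$ is a disjoint union of directed graphs whose nodes are copies of elements of $V$ and whose arcs are copies of the corresponding pairs in $A$. Each of these graphs has a center $c\in V$ and uses one of the two formulas
$$h_a(x)=x_{cv}\qquad\text{or}\qquad h_a(x)=1-x_{vc}$$
for the *height* of a copy $a$ of $v$. We write $|D|$ for the number of nodes, and $x_{ab}$ for the coordinate of the pair copied by an arc $(a,b)$.

For $x\in X$, all heights lie in $[0,1]$, and the triangle inequality gives
$$h_b(x)-h_a(x)\le x_{ab}\qquad\text{for every arc }(a,b).\tag{1}$$
At $x^\pi$, all heights are 0 or 1.

A directed walk from $a$ to $b$ *climbs* $h_b(x)-h_a(x)$ under $x$. A set $F\subseteq A$ *blocks* the walk if the walk uses a copy of a pair in $F$. The first lemma reduces rounding to blocking the climbing walks of a small chart.

**Lemma 1.** *Let $x\in X$ and $0<\delta\le1/(1000\log^2n)$, and let $G$ be the directed graph on $V$ with arcs $\{e\in A:x_e\le\delta\}$. In polynomial time we can construct a chart $D$ with $|D|\le700\,\delta n\log^2n$ and the following property. Every closed walk of $G$ through two elements $u,v$ with $x_{uv}>1/4$ has a subwalk, read cyclically, with a copy in $D$ that climbs at least $9\delta$ under $x$.*

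The second lemma blocks all climbing walks at a cost proportional to the size of the chart. It is the base case of our recursion.

**Lemma 2.** *Given a chart $D$ and $x\in X$, in polynomial time we can find either a valid inequality violated by $x$, or a set $F$ with $\|F\|\le4|D|B$ that blocks every walk of $D$ with positive climb under $x$.*

**One step of the recursion.** Given $D$, $x$, and $\delta$, divide the heights under $x$ into *bands* $[3\delta i,3\delta(i+1))$ for $i\in\mathbb Z$. Choose a parity of $i$ whose bands contain at most half of the nodes. Let $D'$ consist of the nodes in these bands, together with the arcs $(a,b)$ of $D$ that have $x_{ab}\le\delta$ and both ends in the same chosen band. Components of $D'$ are taken without regard to direction.

Let $\Pi$ be the set of ordered pairs $q=(a,b)$ of nodes that lie in one component of $D'$ and satisfy $h_b(x)-h_a(x)\ge\delta$. Let $T$ be a set of arcs of $D'$ forming a spanning tree of each component. For $y\in X$, define
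$$g_q(y)=h_b(y)-h_a(y),\qquad \operatorname{var}(y)=\sum_{(a,b)\in T}\bigl(2y_{ab}+h_a(y)-h_b(y)\bigr).\tag{2}$$
Both functions are linear in $y$, because nodes in one component use the same height formula.

A *pattern* is a $0$–$1$ labeling $\chi$ of the nodes of $D'$ such that

- at most $k$ arcs of $T$ have differently labeled ends, and
- $\chi$ is zero on every component on which it is constant.

A pattern is determined by the differently labeled arcs of $T$ and the labels of their tails. Hence there are at most $(2|D|+1)^k$ patterns.

Let $F(\chi)\subseteq A$ consist of the pairs that have a copy $(a,b)$ in $D'$ with $\chi_a=0$ and $\chi_b=1$. The pattern is *admissible* if $F(\chi)$ passes the test. It *covers* $(a,b)\in\Pi$ if $\chi_a=0$ and $\chi_b=1$. In that case $F(\chi)$ blocks every walk from $a$ to $b$ in $D'$.

We search for $\phi\in[0,1]^\Pi$ and a second fractional solution $y\in X$ such that
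$$\phi_q+\tfrac1{72}\,g_q(y)\ \ge\ \tfrac\delta2\qquad\text{for all }q\in\Pi.\tag{3}$$
Pairs with large $\phi_q$ will be covered by patterns. The other pairs are far apart under $y$ and will be handled recursively.

---

**Algorithm 1:** $\mathsf{Block}(D,x,\delta,d)$

*Input:* a chart $D$, a point $x\in X$, a scale $\delta>0$, and an integer $d\ge0$.

1. If $9\delta>1$, return $\emptyset$. Otherwise, if $d=0$, return the outcome of Lemma 2.
2. Test $x$. If it fails with layer $w$, return the inequality $w^<\cdot y\le B$ in the variable $y$.
3. Set $F_1=\{e\in A:x_e>\delta\}$. Construct $D'$, $\Pi$, and $T$. If $\Pi=\emptyset$, return $F_1$.
4. List the admissible patterns.
5. Run the ellipsoid method in the variables $(\phi,y)$, treating each point as follows.
   - (a) If it violates (3) or a constraint of $[0,1]^\Pi\times X$, answer with that constraint.
   - (b) Set $\Pi_0=\{q:\phi_q\ge\delta/4\}$ and $F_2=\emptyset$. While $\Pi_0\ne\emptyset$, find an admissible pattern $\chi$ covering at least $(\delta/8)|\Pi_0|$ pairs of $\Pi_0$, remove those pairs, and add $F(\chi)$ to $F_2$. If no such pattern exists, answer with $\sum_{q\in\Pi_0}\phi_q\le(\delta/8)|\Pi_0|$.
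   - (c) Call $\mathsf{Block}(D',y,2\delta,d-1)$. If it returns an inequality, answer with it. If it returns a set $F_3$, stop and return $F_1\cup F_2\cup F_3$.
6. If the answers have no common solution, compute the vector $\tilde\omega\in\mathbb Q^\Pi_{\ge0}$ described in Appendix A.3 and return
$$\sum_{q\in\Pi}\tilde\omega_q\,g_q(y)\ \le\ \frac{5\delta}8+\frac{36\delta}k\operatorname{var}(y).\tag{4}$$

---

The full algorithm places this procedure inside one more run of the ellipsoid method.

---

**Algorithm 2:** Algorithm for Problem 2

Set $\delta=1/\lceil1000\sqrt{n/k}\,\log n\rceil$. For $B=0,\,2^{-\sigma},\,2^{-\sigma+1},\dots$ in turn, run the ellipsoid method in the variables $x$, treating each point as follows.

1. If $x\notin X$, answer with a violated constraint of $X$.
2. Call the oracle to approximately maximize $\mathsf{Disagree}_w(x)$. If the returned layer has value more than $B$, answer with the constraint $\mathsf{Disagree}_w(\cdot)\le B$.
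3. Construct $G$ and $D$ by Lemma 1, and call $\mathsf{Block}(D,x,\delta,\lceil\log k\rceil)$. If it returns an inequality, answer with it.
4. If it returns a set $F$, stop and output an ordered clustering $\pi$ whose clusters are the strongly connected components of $G-F$, ordered so that $\pi(u)\ge\pi(v)$ for every arc $(u,v)$ of $G-F$.

---

### 4.2 Analysis of Algorithm 2

The analysis rests on the following lemma.

**Lemma 3.** *Let $x\in X$ and $|D|\le\min\{n,\ k/(1000\delta)\}$. Then $\mathsf{Block}(D,x,\delta,d)$ returns either a valid inequality violated by $x$, or a set $F$ that blocks every walk of $D$ climbing at least $9\delta$ under $x$ and satisfies*
$$\|F\|\le\left(\frac{72\log n}\delta+\frac{4|D|}{2^d}\right)B .$$

The hypothesis survives the recursion because $|D|$ halves while $\delta$ doubles. The central point is the validity of (4). For a cheap $\pi$, the number $\operatorname{var}(x^\pi)$ bounds how many arcs of $T$ join nodes of different heights. If it is at most $k$, then $\pi$ induces an admissible pattern, and the first term on the right of (4) suffices. If it exceeds $k$, the second term suffices. At the point $x$, however, $\operatorname{var}(x)\le k/400$, so the second term is too small to help.

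After $\lceil\log k\rceil$ rounds, the chart has fewer than $1/\delta$ nodes, and Lemma 2 is affordable. This gives the main result.

**Theorem 1.** *For every integer $1\le k\le n/\log^2n$, Algorithm 2 is a deterministic $O(\sqrt{n/k}\,\log^2n)$-approximation algorithm for Problems 1 and 2 with running time $n^{O(k)}$. For $k=1$, its ratio is $O(\sqrt n\log n)$.*

**Corollary 1.** *The guarantees of Theorem 1 hold for the following problems, where $n$ is the number of elements or vertices.*

1. *Multilayer Correlation Clustering with $L$ explicit layers of integer weights and any fixed $p\in[1,\infty]$. Here each oracle call takes time polynomial in the input size.*
2. *Directed $s$–$t$ cut, undirected multicut, and feedback arc set, with the objective of minimizing the worst cost over a family of nonnegative weight vectors given by an oracle as in Section 3.*
3. *The problems in part 2 with a monotone submodular cost $f$, where $f(\emptyset)=0$ and $f$ is given by a value oracle with values of polynomially many bits. These include cooperative cut and label cut.*

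## 5 LOWER BOUND

We now show that the exponent $n/r^2$ is necessary. The instance, due to Jegelka and Bilmes (2014), consists of parallel paths with a hidden random cut. We choose the number and length of the paths according to the desired ratio.

**Theorem 2.** *Let $r\ge2$ be an integer, let $n\ge6r^2$, and put $\beta=\lfloor n/(6r^2)\rfloor$. Suppose that a randomized algorithm for Problem 1 makes at most $Q$ oracle calls and achieves a ratio smaller than $r$ with probability at least $1/2$ on every instance with $n$ elements. Then $Q\ge2^{\beta-1}-1$. This holds even if the oracle is exact and only one pair has a nonzero '$-$' weight.*

Hence $n^{O(k)}$ oracle calls allow only a ratio of $\Omega(\sqrt{n/(k\log n)})$. In terms of the ratio, the two theorems read as follows.

**Corollary 2.** *For every $r\ge2$, Problems 1 and 2 admit a deterministic $r$-approximation in time $n^{O(1)}\,2^{O(n\log^7n/r^2)}$. For $2\le r\le\sqrt n/10$, every randomized $r$-approximation with success probability at least $1/2$ needs $2^{\Omega(n/r^2)}$ oracle calls.*

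## 6 CONCLUSIONS

We have determined, up to polylogarithmic factors, how running time and approximation ratio trade off in Correlation Clustering with an arbitrary oracle-given family of layers.

The result has three limitations. First, the lower bound concerns oracle access and does not apply to explicit lists of layers. Second, the upper bound improves on exhaustive search only once the ratio exceeds a power of $\log n$. It would be interesting to know whether every large constant ratio $r$ is attainable in time $2^{n\operatorname{polylog}(r)/r^2}$. Third, the algorithm nests runs of the ellipsoid method. We have not implemented it and make no claim of practical efficiency.

## A OMITTED CONTENTS IN SECTION 4

We use the following observation twice.

**Observation.** *Let $m\ge1$, and consider a walk in which no step climbs more than $\delta$. Suppose that it starts at height at most $\theta$ and ends at height at least $\theta+(m+2)\delta$. Then it has a subwalk that climbs at least $m\delta$ and whose heights all lie strictly between $\theta$ and $\theta+(m+2)\delta$.*

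*Proof.* Let $b$ be the first position of height at least $\theta+(m+1)\delta$. Let $a$ be the successor of the last position before $b$ of height at most $\theta$. Then $a$ has height at most $\theta+\delta$, and $b$ has height less than $\theta+(m+2)\delta$. By the choice of $a$ and $b$, the subwalk between them has the required properties. ∎

### A.1 Proof of Lemma 1

**Construction.** We process sets $U\subseteq V$ recursively, starting with $V$. If $x_{uv}\le1/4$ for all $u,v\in U$, we do nothing.

Otherwise, choose $c,c'\in U$ with $x_{cc'}>1/4$. By the triangle inequality, the sets $\{v\in U:x_{cv}\le1/8\}$ and $\{v\in U:x_{vc'}\le1/8\}$ are disjoint. If the first has size at most $|U|/2$, put $\rho(v)=x_{cv}$ and use the heights $x_{cv}$. Otherwise, put $\rho(v)=x_{vc'}$ and use the heights $1-x_{vc'}$.

Let $N=\lfloor1/(88\delta)\rfloor$, and let $S_i=\{v\in U:\rho(v)\le11\delta i\}$ for $0\le i\le N$. Then $|S_0|\ge1$ and $|S_N|\le|U|/2$. Choose $i<N$ minimizing $|S_{i+1}|/|S_i|$. This ratio is at most $1+\gamma$, where $\gamma=n^{1/N}-1$.

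Add to $D$ a new copy of the induced graph $G[S_{i+1}\setminus S_i]$, with the chosen heights. Then process $S_{i+1}$ and $U\setminus S_i$. Both are proper subsets of $U$.

**Closed walks.** Consider a closed walk of $G$ through $u,v$ with $x_{uv}>1/4$. Let $U$ be a smallest processed set containing the walk. The set $U$ was split, and neither $S_{i+1}$ nor $U\setminus S_i$ contains the walk. The walk therefore visits both $U\setminus S_{i+1}$ and $S_i$. Being closed, it travels between these sets in both directions.

In one of the two directions, it ascends through the height interval of length $11\delta$ that corresponds to $11\delta i\le\rho\le11\delta(i+1)$. By the triangle inequality and the definition of $G$, no step climbs more than $\delta$. The Observation with $m=9$ gives a subwalk inside $S_{i+1}\setminus S_i$ that climbs at least $9\delta$.

**Size.** Since $N\ge1/(176\delta)$, we have $(\ln n)/N\le123\,\delta\log n\le1$. Hence
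$$\gamma\le246\,\delta\log n\le1/\log n .$$

Say that $V$ *starts* generation 0. When a set $U$ of generation $j$ is split, $U\setminus S_i$ remains in generation $j$, and $S_{i+1}$ starts generation $j+1$.

The sets $S_i$ successively removed from a starting set $U$ are disjoint. These splits therefore add at most $\gamma|U|$ nodes to $D$, and they create new starting sets of total size at most $(1+\gamma)|U|$. Sets of generation $j$ have size at most $n/2^j$, so splits occur in at most $\log n$ generations. Consequently,
$$|D|\le\gamma n\,(1+\gamma)^{\log n}\log n\le e\,\gamma n\log n\le700\,\delta n\log^2n .$$
Each split removes at least one element from its starting set. So there are $O(n\log n)$ splits, and the construction takes polynomial time. ∎

### A.2 Proof of Lemma 2

Let $F$ consist of the pairs that have a copy $(a,b)$ in $D$ with $h_b(x)>h_a(x)$. This set blocks every walk with positive climb. Call the oracle on $F$ and obtain $w$. If $w^<\cdot F\le2|D|B$, then $\|F\|\le4|D|B$, and we return $F$.

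Otherwise, choose exactly one such copy of each pair in $F$, and give it the pair's weight under $w^<$. Let $J$ be the resulting weighted graph on the nodes of $D$. Ignoring directions, start from the whole node set and repeatedly split any part whose induced subgraph has a cut of weight at most $2B$. This uses polynomially many minimum-cut computations.

If all parts became singletons, the total weight of $J$ would be at most $2B(|D|-1)$, a contradiction. So we obtain a part $W$ with $|W|\ge2$ such that every cut of $J[W]$ has weight more than $2B$. We return the inequality
$$\sum_{(a,b)\in J[W]}w^<_{ab}\,\bigl(h_b(y)-h_a(y)\bigr)\le0 .$$
The point $x$ violates it, since every arc of $J[W]$ climbs under $x$ and their total weight is positive.

To prove validity, let $\pi$ be cheap. At $y=x^\pi$, the left side equals $P-M$, where $P$ is the weight of the arcs of $J[W]$ from height 0 to height 1, and $M$ is the weight of those from height 1 to height 0. By (1), the arcs counted in $P$ copy pairs $e$ with $x^\pi_e=1$. These pairs are distinct, so $P\le B$.

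If the heights are constant on $W$, then $P=M=0$. Otherwise $P+M>2B$, and so $M>B\ge P$. In both cases $P-M\le0$. ∎

### A.3 Proof of Lemma 3

We use induction on $d$. If $9\delta>1$, no walk climbs $9\delta$. If $d=0$, Lemma 2 applies. An inequality returned in step 2 is valid and is violated by $x$.

We may therefore assume that $d\ge1$, $\delta\le1/9$, and $\|x\|\le2B$. The indicator of $F_1$ is at most $x/\delta$, so
$$\|F_1\|\le2B/\delta .$$

**Reduction to $\Pi$.** Consider a walk of $D$ that climbs at least $9\delta$ under $x$ and is not blocked by $F_1$. By (1), none of its steps climbs more than $\delta$. The interval between its first and last heights contains two consecutive bands, and one of them has the chosen parity.

The Observation with $m=1$ gives a subwalk inside that band that climbs at least $\delta$. This is a walk of $D'$ whose ends form a pair in $\Pi$. It thus suffices to block, in addition to $F_1$, every walk of $D'$ from $a$ to $b$ with $(a,b)\in\Pi$. In particular, step 3 is correct when $\Pi=\emptyset$. Assume from now on that $\Pi\ne\emptyset$.

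**The answers in step 5 cut off the current point.** This is clear for (a). In (b), every $q\in\Pi_0$ has $\phi_q\ge\delta/4$, so the answer is violated. In (c), we have $y\in X$ and
$$|D'|\le\frac{|D|}2\le\frac k{1000\cdot2\delta}.$$
The induction hypothesis therefore applies, and a returned inequality is valid and is violated by $y$. By Fact 1, one of the following two cases occurs.

**Case 1: step 5 returns a set.** Let $(\phi,y)$ be the last point, and let $q\in\Pi$. If $\phi_q\ge\delta/4$, a chosen pattern covers $q$, so $F_2$ blocks the walks for $q$. If $\phi_q<\delta/4$, then (3) gives $g_q(y)>18\delta=9\cdot2\delta$, so $F_3$ blocks them. Hence $F=F_1\cup F_2\cup F_3$ blocks all the required walks.

Each chosen pattern multiplies $|\Pi_0|$ by at most $1-\delta/8$, and $|\Pi|\le n^2$. So at most $1+16(\log n)/\delta$ patterns are chosen. Each has $\|F(\chi)\|\le2B$, which gives
$$\|F_1\|+\|F_2\|\le\Bigl(\frac2\delta+2+\frac{32\log n}\delta\Bigr)B\le\frac{36\log n}\delta\,B .$$
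By induction,
$$\|F_3\|\le\Bigl(\frac{72\log n}{2\delta}+\frac{4\,(|D|/2)}{2^{d-1}}\Bigr)B .$$
Adding the two bounds proves the claim.

**Case 2: the answers have no common solution.** Let $K_1\subseteq[0,1]^\Pi$ be the polytope defined by the answers of type (b). It contains $0$. For every admissible pattern, it also contains the indicator vector of the pairs that the pattern covers.

Let $K_2\subseteq X$ be the polytope defined by the answers of type (c). It contains $x^\pi$ for every cheap $\pi$, and in particular it contains $0$.

No point of $K_1\times K_2$ satisfies all of (3). By linear programming duality, we can compute a probability vector $\omega$ on $\Pi$ such that
$$\omega\cdot\phi+\tfrac1{72}\,\omega\cdot g(y)<\tfrac\delta2\qquad\text{for all }(\phi,y)\in K_1\times K_2 .$$
Setting first $y=0$ and then $\phi=0$ gives
$$\omega\cdot\phi<\delta/2\ \text{ on }K_1,\qquad\qquad\omega\cdot g(y)<36\delta\ \text{ on }K_2.\tag{5}$$

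For $y\in X$ and every arc $(a,b)$, inequality (1) and $y_{ab}\ge0$ imply
$$2y_{ab}+h_a(y)-h_b(y)\ \ge\ |h_a(y)-h_b(y)| .\tag{6}$$
In particular, $\operatorname{var}(y)\ge0$. We claim that every cheap $\pi$ satisfies
$$\omega\cdot g(x^\pi)\le\frac\delta2+\frac{36\delta}k\operatorname{var}(x^\pi).\tag{7}$$

If $\operatorname{var}(x^\pi)>k$, the claim follows from the second part of (5).

Suppose that $\operatorname{var}(x^\pi)\le k$. Label each node of $D'$ by its height under $x^\pi$, and then reset the labels to zero on every component where they are constant. By (6), the result is a pattern $\chi$. By (1), every $e\in F(\chi)$ has $x^\pi_e=1$. Hence $\|F(\chi)\|\le B$, and $\chi$ is admissible.

For $q=(a,b)\in\Pi$, the nodes $a$ and $b$ lie in one component, so $g_q(x^\pi)=\chi_b-\chi_a$. This is at most the indicator that $\chi$ covers $q$. The first part of (5) now gives $\omega\cdot g(x^\pi)<\delta/2$, which proves (7).

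Obtain $\tilde\omega$ by rounding each coordinate of $\omega$ down to a multiple of $\delta/(8|\Pi|)$. Since $|g_q|\le1$ on $X$, this changes $\omega\cdot g(y)$ by at most $\delta/8$ for every $y\in X$. Thus (7) shows that (4) is valid.

Finally, we evaluate (4) at $x$. Every $q\in\Pi$ has $g_q(x)\ge\delta$, so the left side is at least $7\delta/8$. Every arc of $T$ has $x_{ab}\le\delta$ and both ends in one band, so it contributes at most $5\delta$ to $\operatorname{var}(x)$. Therefore
$$\operatorname{var}(x)\le5\delta\,|D|/2\le k/400 .$$
The right side of (4) is then at most $(5/8+36/400)\,\delta<7\delta/8$. Hence $x$ violates (4). ∎

### A.4 Proof of Theorem 1

Since $k\le n/\log^2n$, we have $\delta\le1/(1000\log^2n)$. Lemma 1 therefore applies and gives $|D|\le n$. Moreover,
$$1000\,\delta\,|D|\le7\cdot10^5\,\delta^2n\log^2n\le k ,$$
so Lemma 3 applies as well.

**Termination.** Suppose that $B\ge\mathrm{OPT}$, and let $\pi^*$ be optimal. Then $\pi^*$ is cheap, and every answer given by Algorithm 2 holds at $x^{\pi^*}$. By Fact 1, the run for this $B$ stops with an output.

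The optimal value is either $0$ or lies between $2^{-\sigma}$ and $n^22^\sigma$. Hence polynomially many values of $B$ are tried, and the last one satisfies $B\le2\,\mathrm{OPT}$.

**Approximation ratio.** Let $x$, $F$, and $\pi$ belong to the final step. By step 2, $\mathsf{Disagree}_w(x)\le2B$ for every $w\in\mathcal W$. Fix any layer $w$.

If $\pi(u)<\pi(v)$, then $(u,v)$ is not an arc of $G-F$. So either $x_{uv}>\delta$ or $(u,v)\in F$. Such pairs contribute at most $2B/\delta+\|F\|$.

If $\pi(u)=\pi(v)$, then $u$ and $v$ lie on a closed walk of $G-F$. No subwalk of it has a copy blocked by $F$. Lemmas 1 and 3 then force $x_{uv}\le1/4$ and $x_{vu}\le1/4$. Thus $1-x_{uv}-x_{vu}\ge1/2$, and such pairs contribute at most $4B$.

With $d=\lceil\log k\rceil$, we have $4|D|/2^d\le1/\delta$. Altogether,
$$\mathsf{Disagree}_w(\pi)\le\Bigl(\frac{3+72\log n}\delta+4\Bigr)B=O\bigl(\sqrt{n/k}\,\log^2n\bigr)\,\mathrm{OPT}.$$
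For $k=1$ we have $d=0$, and Lemma 2 gives $\|F\|\le4|D|B\le B/\delta$. The ratio is then $O(1/\delta)=O(\sqrt n\log n)$.

**Running time.** Every run of the ellipsoid method has $O(n^2)$ variables. Every inequality used has encoding length bounded by one fixed polynomial in $n$, regardless of the recursion depth. For (4), this is ensured by the rounding of $\omega$.

By Fact 1, each invocation of $\mathsf{Block}$ makes at most $n^{O(1)}$ recursive calls, on points of polynomial encoding length. Its remaining work consists of scanning at most $(2n+1)^k$ patterns polynomially many times and solving one linear program of polynomial size. The recursion has depth $\lceil\log k\rceil$. The total time is therefore $n^{O(1+\log k)}\cdot n^{O(k)}=n^{O(k)}$. ∎

### A.5 Proof of Corollary 1

**Part 1.** Let $w_1,\dots,w_L$ be the given layers, and let $p'$ be the exponent dual to $p$. Let $\mathcal W$ consist of the layers $\sum_\ell\lambda_\ell w_\ell$, where $\lambda\ge0$, $\|\lambda\|_{p'}\le1$, and every $\lambda_\ell$ is a multiple of $1/(4L)$.

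For a query $z$, put $a_\ell=w_\ell\cdot z$. Hölder's inequality has an explicit extremal vector $\lambda^*\ge0$ with $\|\lambda^*\|_{p'}\le1$ and $\lambda^*\cdot a=\|a\|_p$. Approximate each of its coordinates from below, within $1/(2L)$, by a nonnegative multiple of $1/(4L)$. The loss is at most $\|a\|_1/(2L)\le\|a\|_p/2$. This implements the oracle. It also shows that the objective of Problem 1 is within a factor 2 of the $\ell_p$ objective.

**Part 2.** Put the weight of an arc $(u,v)$ on $w^<_{uv}$, and the weight of an undirected edge on both orientations. We forbid an outcome on a pair by adding to it, in every layer, a weight larger than the approximation ratio times an upper bound on the total edge weight. The given oracle yields an oracle for these layers.

- For $s$–$t$ cut, forbid $\pi(t)\le\pi(s)$.
- For multicut, forbid ties on the demand pairs.
- For feedback arc set, forbid all ties.

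In each case, the edges paid for by a permitted $\pi$ form a feasible solution. Conversely, every feasible solution contains the edges paid for by some permitted $\pi$. The optimal values therefore coincide, and the algorithm outputs a permitted $\pi$.

**Part 3.** Each ordering of the edges defines a nonnegative vector of successive marginal values of $f$. By Edmonds (1970), $f(F)$ is the maximum weight of $F$ over these vectors. Moreover, ordering the edges by decreasing $z$ maximizes the inner product with any $z\ge0$. These vectors thus form a family with an exact oracle, and part 2 applies. ∎

## B OMITTED CONTENTS IN SECTION 5

### B.1 Proof of Theorem 2

Put $m=r\beta\ge2$. Join two elements $s,t$ by $m$ internally disjoint paths of $6r$ edges each. This uses $m(6r-1)+2\le6r^2\beta\le n$ elements. The remaining elements carry no weights. Let $R$ contain one edge of each path, chosen uniformly and independently.

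The family $\mathcal W_R$ has one layer for each set $I$ of exactly $m$ path edges with $|I\cap R|\le\beta$. In that layer, $w^+$ is the indicator of $I$, and the only nonzero '$-$' weight is $w^-_{st}=m$. The clustering that cuts exactly the path edges in $R$ separates $s$ from $t$, so $\mathrm{OPT}\le\beta$.

For a query $z$, let $I(z)$ consist of the $m$ path edges with the largest '$+$' coordinates, with ties broken in a fixed order. If $|I(z)\cap R|\le\beta$, the oracle returns the layer of $I(z)$, which is an exact maximizer. Otherwise it returns any exact maximizer.

For a fixed set $I$ of $m$ path edges, $|I\cap R|$ is a sum of independent indicators with mean $m/(6r)=\beta/6$. The Chernoff bound gives
$$\Pr\bigl[\,|I\cap R|>\beta\,\bigr]\le(e/6)^\beta\le2^{-\beta}.\tag{8}$$

Fix the random bits of the algorithm, and simulate it for at most $Q$ queries, answering each query $z$ with the layer of $I(z)$. The simulation does not depend on $R$. If it outputs a clustering that separates $s$ from $t$, that clustering cuts an edge of every path. In that case, let $I_0$ consist of one cut edge from each path.

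By (8), with probability at least $1-(Q+1)2^{-\beta}$, every set $I(z)$ in the simulation, and $I_0$ if it is defined, meets $R$ in at most $\beta$ edges. On this event, the real run coincides with the simulation. Its output either joins $s$ and $t$, and so pays at least $m$ in every layer, or pays $m$ in the layer of $I_0$. Since $m=r\beta$ and $\mathrm{OPT}\le\beta$, the output does not achieve a ratio smaller than $r$.

Averaging over the random bits, there is a choice of $R$ on which the success probability is at most $(Q+1)2^{-\beta}$. This must be at least $1/2$, so $Q\ge2^{\beta-1}-1$. ∎

### B.2 Proof of Corollary 2

Let $C$ be the constant in the ratio of Theorem 1, and put $k=\lceil C^2n\log^4n/r^2\rceil$. If $k\le n/\log^2n$, Theorem 1 gives ratio at most $r$ in time $n^{O(1)}\,2^{O(n\log^5n/r^2)}$.

Otherwise, either $n$ is bounded by a constant or $r=O(\log^3n)$. We then enumerate all $n^n$ ordered clusterings, estimate the objective of each within a factor 2 by one oracle call, and output the one with the smallest estimate. This is a 2-approximation, and its running time $2^{O(n\log n)}$ is within the claimed bound.

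For the lower bound, apply Theorem 2 with the integer $r'=\lfloor r\rfloor+1\le3r/2$. Since $r\le\sqrt n/10$, we have $\beta=\lfloor n/(6r'^2)\rfloor\ge7$ and $\beta=\Omega(n/r^2)$. Hence $Q\ge2^{\beta-1}-1=2^{\Omega(n/r^2)}$. The bound holds for Problem 2 because it contains Problem 1. ∎
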